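# An Exact Transfer Threshold for Linear Joint Embedding Pretraining on Arbitrary Isotropic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-supervised learning (SSL) usually combine a generalization bound for the pretext loss with a transfer bound to the downstream loss. They give sufficient amounts of unlabeled data, but do not say when transfer actually begins. We determine this point for linear encoders trained on $n$ positive pairs over $N$ fixed features, as $N\to\infty$ with $n/N$ constant. The features must have unit norm and isotropic covariance, and their law given an anchor must have bounded density with respect to their marginal. They are otherwise arbitrary, and may be sparse, dense or dependent. Consider a downstream task along an eigendirection of the cross-view covariance, with eigenvalue $r$. If $n>N/(2r^2)$, we show that a VICReg-type loss with a suitably weighted KL term learns an encoder of bounded dimension whose linear probe recovers, in expectation, at least a fraction $1-N/(2nr^2)-\varepsilon$ of the linearly explainable variance. If $n<N/(2r^2)$, then for every such feature map there are augmentations and a regression task, arbitrarily close to such an eigendirection, on which any encoder of dimension $o(N)$ learned from the pairs explains at most $\varepsilon$. We also prove a PAC-Bayes-type pretext bound. In the balanced latent class model with centered features, it gives a label-free downstream certificate that is non-vacuous throughout the range above the threshold. Thresholds of this kind were known for one-hot and for Gaussian features. Our proofs rest on an elementary martingale argument that uses neither structure.

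**Keywords:** Self-supervised learning, joint embedding, PAC-Bayes bounds, Kesten–Stigum threshold

## 1. Introduction

Self-supervised pipelines first fit an encoder to pairs of augmented views, and then fit a linear probe to labeled data. Joint embedding losses such as VICReg (Bardes et al., 2022) are a standard choice for the first stage. Their value rests on a quantitative premise: enough unlabeled pairs reveal the features that the downstream task needs. This paper asks how many pairs are enough.

Existing theory approaches this question in two steps. A pretext generalization bound relates the empirical pretext loss to its population value, and a transfer bound relates the latter to the downstream loss. Early analyses used uniform convergence (Arora et al., 2019; HaoChen et al., 2021), and later ones used kernel methods (Cabannes et al., 2023; Zhai et al., 2024). PAC-Bayesian bounds made the first step numerically meaningful (Nozawa et al., 2020; van Elst and Ghoshdastidar, 2025). Wasserer et al. (2026) completed the program for VICReg, Barlow Twins and the spectral contrastive loss, with computable bounds on the downstream squared loss. Their transfer term is computed from labels, and they leave open how to obtain tighter certificates when the loss is small. None of these results locates the sample size at which a two-stage pipeline starts to work, or shows that a certificate can become informative that early.

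Exact answers exist for two special feature geometries. With one-hot features, the positive pairs are the edges of a sparse random graph. For two symmetric communities, recovery is possible precisely above the Kesten–Stigum threshold (Massoulié, 2014; Mossel et al., 2015, 2018; Bordenave et al., 2018). The Bethe Hessian of Saade et al. (2014) was proposed as a symmetric matrix attaining this threshold. After work of Mohanty et al. (2024) and Stephan and Zhu (2025), this was established for block models of every common expected degree above one by Dong and McKenzie (2026a,b). With Gaussian features, the problem is a high-dimensional canonical correlation model. Here Keup and Zdeborová (2024) and Du et al. (2026) identify thresholds, and the latter give optimal spectral methods. The first line of work relies on locally tree-like graphs, and the second on Gaussian structure. The output of a general backbone has neither. Table 1 summarizes the comparison.

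| | Encoder or features | Exact threshold | Certificate |
|---|---|---|---|
| HaoChen et al. (2021); Zhai et al. (2024) | general encoders | × | × |
| Wasserer et al. (2026) | general unit-norm encoders | × | uses labels |
| Bordenave et al. (2018); Dong and McKenzie (2026b) | one-hot features, block model | ✓ | × |
| Du et al. (2026) | Gaussian features | ✓ | × |
| This work | linear encoders on any unit-norm isotropic features, bounded density | ✓ | label-free in the latent class model |

Table 1: Guarantees for learning from pairs of views. The last column refers to a computable bound on the downstream loss.

**Contribution.** We show that the threshold $n=N/(2r^2)$ does not depend on the feature geometry. All results concern linear encoders or downstream linear probes, under Assumption 1, with $n/N$ fixed and $N\to\infty$.

- We prove a *positivity theorem* for the analogue of the Bethe Hessian built from arbitrary isotropic unit vectors (Theorem 3).
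- We derive a *pretext bound* of PAC-Bayesian form that holds for all linear encoders at once (Theorem 4).
- We prove a *transfer bound* with the explicit fraction $1-N/(2nr^2)$, together with the hyperparameters that attain it (Theorem 5). In the latent class model, transfer can be *certified without labels* down to the threshold (Corollary 7).
- We prove a *matching lower bound on the threshold for every feature map*, in the worst case over augmentations, for procedures that see only the pairs (Theorem 8).

## 2. Preliminaries

We describe the data, the two tasks and the PAC-Bayesian objective in turn.

**Formalization of the Two-Stage Pipeline.** A positive pair $(x,x^+)$ consists of two views drawn independently given a random anchor $\bar x$. The learner observes $n$ i.i.d. pairs. A fixed feature map $\phi:\mathcal X\to\mathbb R^N$ plays the role of a frozen backbone. We abbreviate $\phi=\phi(x)$, $\phi^+=\phi(x^+)$ and $\psi=\sqrt N\phi$.

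**Assumption 1** *(i) The features satisfy $\|\phi\|=1$ and $\mathbb E[\phi\phi^\top]=I/N$. (ii) For every anchor $\bar x$, the conditional law of $\phi$ given $\bar x$ is at most $\kappa$ times its marginal law.*

Part (i) says that the backbone is normalized and has zero VICReg covariance penalty. Any finite point set in general position can be brought into this form by a linear map followed by normalization (Forster, 2002). Part (ii) is a uniform version of the bounded augmentation complexity of Zhai et al. (2024). It concerns features only, so views of different anchors may be disjoint in input space. It implies that, for an independent copy $\phi'$ of $\phi$ and any $h\ge0$,

$$\mathbb E\,h(\phi,\phi^+)\le\kappa\,\mathbb E\,h(\phi,\phi').\tag{1}$$

The *cross-view covariance* is

$$T=\mathbb E[\psi(x)\psi(x^+)^\top]=\mathbb E\big[\mathbb E[\psi\mid\bar x]\,\mathbb E[\psi\mid\bar x]^\top\big].$$

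Jensen's inequality gives $0\preceq T\preceq I$, and Bessel's inequality gives $\operatorname{tr}T\le\kappa$. We denote its eigenvalues by $r_1\ge r_2\ge\cdots$ and orthonormal eigenvectors by $u_1,u_2,\dots$.

Throughout, $\kappa$, $\Delta=2n/N$ and a parameter $t\in(0,1)$ are fixed, and $N\to\infty$. We write

$$\theta=\Delta t^2.$$

All $o(1)$ terms are uniform over feature maps and augmentations satisfying Assumption 1.

**Pretext Task - Joint Embedding.** We train linear encoders $f_W=W\psi$ with $W\in\mathbb R^{d\times N}$. The population alignment is $\mathrm{al}(f)=\mathbb E[f(x)^\top f(x^+)]$, and the empirical alignment and variance are

$$\widehat{\mathrm{al}}(f)=\frac1n\sum_{i}f(x_i)^\top f(x_i^+),\qquad \widehat{\mathrm{var}}(f)=\frac1{2n}\sum_i\big(\|f(x_i)\|^2+\|f(x_i^+)\|^2\big).$$

The contrastive term involves independent views $x,x'$. By isotropy it has the closed form $\mathcal L_{\rm ctr}(f_W)=\mathbb E[(f_W(x)^\top f_W(x'))^2]=\|WW^\top\|_F^2$, so we do not estimate it.

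**Downstream Task - Linear Probing.** Let $\mathbf y$ be a vector-valued target with $\mathbb E\|\mathbf y\|^2\le1$. For classification, $\mathbf y$ is the one-hot label minus its mean. We measure an encoder by the variance that its best linear probe explains,

$$\mathrm{EV}(f)=\mathbb E\|\mathbf y\|^2-\inf_V\mathbb E\|Vf(x)-\mathbf y\|^2 .$$

Let $B=\mathbb E[\psi\,\mathbf y^\top]$, and let $P_W$ project onto the row space of $W$. Then $\mathrm{EV}(f_W)=\|P_WB\|_F^2$. Supervised regression on all $N$ features with unlimited labels attains $\mathrm{EV}(\psi)=\|B\|_F^2$.

In the *balanced latent class model* (Arora et al., 2019), the two views are independent given one of $C$ equally likely classes. Taking the class as anchor, Assumption 1(ii) holds with $\kappa=C$. If moreover $\mathbb E\phi=0$, then $BB^\top=T/C$.

**PAC-Bayesian Framework.** Following Perez-Ortiz et al. (2021), we add a weighted KL term to the training loss. The prior on the weights acting on $\phi$ is standard Gaussian, and the posterior is its translate by $\sqrt NW$. Their divergence is $\mathrm{KL}(W)=N\|W\|_F^2/2$. For $\lambda>0$, our objective is

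$$\hat{\mathcal L}_t(W)=-2\,\widehat{\mathrm{al}}(f_W)+2t\,\widehat{\mathrm{var}}(f_W)+\lambda\mathcal L_{\rm ctr}(f_W)+\frac{2(1-t^2)}{t}\cdot\frac{\mathrm{KL}(W)}{n}.\tag{2}$$

For $\lambda=(1-t)d$, the first three terms are, up to a constant, the expansion of the VICReg loss in Wasserer et al. (2026, Appendix D) with $\beta=1$, before normalizing the output. The last term is weight decay. We write $\hat f$ for any minimizer of (2), and $\hat P$ for the projector onto its row space.

## 3. Threshold Analysis of the Two-Stage Pipeline

We first reduce training to the spectrum of one random matrix and control that matrix. We then derive the pretext bound and the transfer bound. Finally, we show that the threshold cannot be lowered.

### 3.1. Reduction to a Single Matrix

Let $\Phi_i=[\phi(x_i),\phi(x_i^+)]\in\mathbb R^{N\times2}$, and define

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Gamma=\frac{t^2I-tJ}{1-t^2},\qquad H=I+\sum_{i=1}^n\Phi_i\Gamma\Phi_i^\top .$$

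Write $H_-\succeq0$ for the negative part of $H$.

**Proposition 2 (Spectral form of the objective)** *Under Assumption 1(i),*

$$\hat{\mathcal L}_t(W)=\frac{2(1-t^2)}{t\Delta}\operatorname{tr}(WHW^\top)+\lambda\|W^\top W\|_F^2 .$$

*If $H$ has at most $d$ negative eigenvalues, then $\hat P$ is the projector onto their eigenspace.*

**Proof** Expanding gives

$$\operatorname{tr}(WHW^\top)=\|W\|_F^2+\frac{\Delta}{1-t^2}\big(t^2\,\widehat{\mathrm{var}}(f_W)-t\,\widehat{\mathrm{al}}(f_W)\big),\tag{3}$$

and $\mathrm{KL}(W)/n=\|W\|_F^2/\Delta$. As a function of $W^\top W\succeq0$, the objective is uniquely minimized by a positive multiple of $H_-$. ■

The empirical cross-view covariance is noisy and can have many large spurious eigenvalues. Our main technical result shows that none of them produces a negative eigenvalue of $H$. Every negative direction disappears once the population signal is added back.

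**Theorem 3 (Positivity for arbitrary isotropic features)** *Let Assumption 1 hold and let $\theta<1$. Set $H^\circ=H+t\Delta T$. There is an event $\mathcal G$ of probability $1-o(1)$ on which $H^\circ\succ0$. Uniformly over deterministic unit vectors $u,v$, the inverse $\Sigma=(H^\circ)^{-1}$ satisfies:*

*(a) $\mathbb E[\|\Sigma v\|^2;\mathcal G]\le(1-\theta)^{-1}+o(1)$;*

*(b) $\mathbb E[(u^\top(\Sigma-I)v)^2;\mathcal G]=o(1)$;*

*(c) $\mathbb E[(\log\det H^\circ+n\log(1-t^2))_-;\mathcal G]=o(N)$, where $z_-=\max(-z,0)$.*

**Proof sketch.** We add the pairs one at a time and follow the inverse. It is the covariance of the Gaussian prior after a tilt by each pair. For a fresh pair, $\Phi^\top\Sigma\Phi$ is close to the identity. The inverse then moves by approximately $t\Sigma(\Phi J\Phi^\top-\mathbb E\Phi J\Phi^\top)\Sigma$, which has mean zero. Consequently, $s=\operatorname{tr}\Sigma^2/N$ grows by about $2t^2s^2/N$ per step, whatever the feature distribution. This recursion stays finite for $n$ steps exactly when $\theta<1$. Losing positivity in a single step requires two rare events at once, and has probability $O(N^{-3/2})$. The complete proof is in Appendix A.

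Tracking a resolvent under low-rank updates goes back to Batson et al. (2012), and was applied to sample covariance matrices by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Their sharp form requires concentration of quadratic forms in the sampled vectors, which fails for sparse features. Here the choice of $\Gamma$ keeps the one quadratic form that matters, $\phi^\top\Sigma\phi$, close to one.

### 3.2. PAC-Bayesian Pretext Bound

Theorem 3 is a statement about all encoders at once. Rewriting it with (3) yields a bound in the style of Catoni (2007), for the deterministic encoder $f_W$.

**Theorem 4 (Pretext bound)** *Let Assumption 1 hold, let $\theta<1$, and fix $\varepsilon>0$. With probability $1-o(1)$, the following statements hold.*

*(i) For every $d$ and every $W\in\mathbb R^{d\times N}$,*

$$\Big(1-\frac{1-\varepsilon}{t\Delta}\Big)\,\mathrm{al}(f_W)\ \ge\ \frac{\widehat{\mathrm{al}}(f_W)-t\,\widehat{\mathrm{var}}(f_W)}{1-t^2}-\frac{\mathrm{KL}(W)}{nt}.$$

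*(ii) The number of negative eigenvalues of $H$ lies between $\#\{j:r_j>\frac1{t\Delta}+\varepsilon\}$ and $\#\{j:r_j>\frac1{t\Delta}-\varepsilon\}$. It is at most $\kappa\Delta$.*

**Proof** See Appendix B. ■

Part (ii) shows that a bounded embedding dimension suffices. It also shows that the rank of the learned encoder counts population directions above a known level.

### 3.3. Transfer Bounds

We now show that the learned encoder recovers each of these directions to an explicit extent.

**Theorem 5 (Transfer above the threshold)** *Let Assumption 1 hold, let $\theta<1$ and $d\ge\kappa\Delta$, and fix $r_0>1/(t\Delta)$. Let $r\in[r_0,1]$, and let $v$ be a deterministic unit vector with $\|Tv-rv\|\le\eta$. Then, uniformly in $r$ and $v$,*

$$\mathbb E\|\hat Pv\|^2\ \ge\ \Big(\sqrt{1-\theta}-\frac{t\Delta\,\eta}{t\Delta r-1}\Big)_+^2-o(1).$$

*In particular, let $n>N/(2r^2)$ and $\varepsilon>0$. If $t$ is fixed slightly above $N/(2nr)$, and $\eta$ is small enough in terms of $r,\Delta,t,\varepsilon$, then*

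$$\mathbb E\|\hat Pv\|^2\ \ge\ 1-\frac{N}{2nr^2}-\varepsilon-o(1).$$

**Proof sketch.** For $\eta=0$, the vector $m=\Sigma v$ satisfies $Hm\approx-(t\Delta r-1)v$ and $v^\top m\approx1$. These two relations force $v^\top\hat Pm\ge1-o(1)$. Theorem 3(a) then bounds the length of $m$. The details are in Appendix C.

For a scalar task with $B$ proportional to $v$, the quantity $\|\hat Pv\|^2$ equals $\mathrm{EV}(\hat f)/\mathrm{EV}(\psi)$. The next corollary treats several classes.

**Corollary 6 (Downstream loss)** *In the setting of Theorem 5, suppose $r_0\le1$.*

*(i) If $\mathbf y$ is a linear function of $\phi$ and is preserved by the augmentations, then*

$$\mathbb E\inf_V\mathbb E\|V\hat f(x)-\mathbf y\|^2\le\theta\,\mathbb E\|\mathbf y\|^2+o(1).$$

*(ii) In the balanced latent class model with $\mathbb E\phi=0$,*

$$\mathbb E\,\mathrm{EV}(\hat f)\ge\frac{1-\theta}{C}\sum_{r_j\ge r_0}r_j-o(1),\qquad\text{whereas}\qquad \mathrm{EV}(\psi)=\frac1C\sum_jr_j .$$

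*(iii) For any target, let $\Pi$ project onto the $k$ eigenvectors of $T$ with $r_j\ge r_0$. Then*

$$\big(\mathrm{EV}(\psi)-\mathbb E\,\mathrm{EV}(\hat f)\big)^{1/2}\le\|(I-\Pi)B\|_F+\sqrt{k\theta}\,\|B\|_{\rm op}+o(1).$$

In case (i), $\theta$ can be taken arbitrarily close to $N/(2n)$. This case needs no conditional independence given the class, and no separate measure of clustering strength.

In the latent class model, combining the pretext and transfer results gives a bound computed from the unlabeled pairs alone.

**Corollary 7 (Label-free certificate)** *Consider the balanced latent class model with Assumption 1(i) and $\mathbb E\phi=0$. Let $\theta<1<t\Delta$ and $d\ge C\Delta$, and fix $\varepsilon>0$. With probability $1-o(1)$,*

$$\mathrm{EV}(\hat f)\ \ge\ \mathrm{Cert}:=\frac{\operatorname{tr}H_-}{C\,(t\Delta-1+\varepsilon)}.$$

*Moreover,*

$$\mathbb E\,\mathrm{Cert}\ \ge\ \frac{(1-\theta)\sum_j(t\Delta r_j-1)_+}{C\,(t\Delta-1+\varepsilon)}-o(1).$$

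**Proof** Both corollaries are proved in Appendix C. ■

Whenever $\Delta r_1^2$ stays above one, some admissible $t$ keeps the expected certificate bounded away from zero. If the labels are also linear in $\phi$, then $T$ has $C-1$ eigenvalues equal to one. For $t$ near $1/\Delta$ and $\varepsilon\ll t\Delta-1$, the expected certified loss is then at most about $(1-1/C)\,N/(2n)$. In this model, the certificate therefore has the $1/n$ rate that one wants in the low-loss regime.

### 3.4. A Matching Lower Bound

It remains to show that a favorable feature geometry cannot lower the worst-case threshold.

**Theorem 8 (No transfer below the threshold)** *Fix $r\in(0,1]$, $\Delta$ with $\Delta r^2<1$, and $\varepsilon>0$. There is a constant $\kappa$ with the following property. Take any view distribution and feature map satisfying Assumption 1(i). There is a family of augmentation schemes, indexed by $u\in\mathbb R^N$, each with this view distribution and satisfying Assumption 1(ii), such that for $u\sim\mathcal N(0,I)$ and $v=u/\|u\|$:*

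*(i) the cross-view covariance satisfies $\|Tv-rv\|\le\varepsilon$ with probability $1-o(1)$;*

*(ii) for the target $\mathbf y=v^\top\psi$, every procedure that maps the $n$ pairs to a square-integrable encoder $f$ of dimension $d=o(N)$ has $\mathbb E\,\mathrm{EV}(f)\le\varepsilon+o(1)$.*

*The procedure may know the view distribution, and $f$ may be nonlinear.*

**Proof sketch.** We couple the values of $u^\top\phi$ on the two views like Gaussians with correlation $r$, after discretization. With $t=r$, the matrix $H$ is then approximately the posterior precision of $u$. Theorem 3 shows that this Gaussian description already accounts for almost all of the information that the sample can contain. An encoder correlated with $u$ would extract more. The complete proof is in Appendix D.

Theorems 5 and 8 concern the same class of approximate eigendirections. Together they show that, for every feature map satisfying Assumption 1(i), worst-case transfer begins at $n=N/(2r^2)$.

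## 4. Examples

**One-hot features.** Let the view be uniform on $N$ points, and let $\phi(x)=e_x$. Every encoder is then linear, so Theorem 4 applies to all encoders. If $A$ and $D$ are the adjacency and degree matrices of the sampled pairs, then

$$(1-t^2)H=(1-t^2)I+t^2D-tA .$$

This is the Bethe Hessian, $\Delta$ is the average degree, and $\Delta r^2>1$ is the Kesten–Stigum condition. The tuning $t\approx1/(\Delta r)$ was proposed in this case by Dall'Amico et al. (2019). The fraction $1-1/(\Delta r^2)$ is familiar from non-backtracking eigenvectors (Bordenave et al., 2018). We do not claim the block model threshold as new. Theorem 3 gives a proof of its achievability for assortative models without counting paths.

**Dense features.** Features uniform on the sphere give a normalized, shared-encoder version of the Gaussian two-view model. The theorems allow any dependence between the views that satisfies Assumption 1(ii).

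**Features of neither type.** Assumption 1(i) also holds for the following maps:

- random signed codes with $k$ nonzero entries, for any $1\le k\le N$;
- sine and cosine features of a uniform point on a torus, for any distinct nonzero integer frequencies (up to sign), although all coordinates are functions of a low-dimensional variable;
- mixtures of such maps on orthogonal blocks, weighted by block dimension.

All of them have the same threshold and the same guarantee, with the same hyperparameters.

## 5. Discussion and Future Work

For linear encoders on isotropic features, a regularized joint embedding loss transfers as early as any method can in the worst case. In the latent class model, the unlabeled sample also certifies this transfer. We close with the limits of the analysis.

**Nonlinear and anisotropic models.** The backbone is fixed and exactly isotropic, and we use this to evaluate the contrastive term in closed form. The results do not cover learned backbones or general Gaussian priors. They therefore complement the numerical certificates for deep networks in Wasserer et al. (2026).

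**Strength of the augmentations.** Assumption 1(ii) bounds the number of strongly invariant directions. When a constant fraction of all directions is invariant, a different analysis is needed. That regime is closer to the concerns of Saunshi et al. (2022). Our lower bound also counts pairs, and does not apply to a learner that can draw many views of each anchor.

**Optimality above the threshold.** We prove that the threshold is exact. We do not prove that the fraction $1-N/(2nr^2)$ is optimal, and the lower bound uses a real-valued target.

**Finite samples.** Our statements are asymptotic in $N$ and concern the best linear probe. Numerical use of the certificate would require explicit constants in Appendix A.

## References

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. *NeurIPS*, 2003.

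A. Bardes, J. Ponce, and Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*, 2022.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

C. Bordenave, M. Lelarge, and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Annals of Probability*, 2018.

V. Cabannes, B. Kiani, R. Balestriero, Y. LeCun, and A. Bietti. The SSL interplay: augmentations, inductive bias, and generalization. *ICML*, 2023.

O. Catoni. PAC-Bayesian supervised classification: the thermodynamics of statistical learning. arXiv:0712.0248, 2007.

D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields*, 2018.

L. Dall'Amico, R. Couillet, and N. Tremblay. Revisiting the Bethe-Hessian: improved community detection in sparse heterogeneous graphs. *NeurIPS*, 2019.

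P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.

D. Dong and T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672, 2026a.

D. Dong and T. McKenzie. Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802, 2026b.

H. Du, H. Hu, and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

C. Keup and L. Zdeborová. Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. arXiv:2407.03522, 2024.

L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

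S. Mohanty, P. Raghavendra, and D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.

E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

K. Nozawa, P. Germain, and B. Guedj. PAC-Bayesian contrastive unsupervised representation learning. *UAI*, 2020.

M. Perez-Ortiz, O. Rivasplata, J. Shawe-Taylor, and C. Szepesvári. Tighter risk certificates for neural networks. *JMLR*, 2021.

A. Saade, F. Krzakala, and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.

N. Saunshi, J. Ash, S. Goel, D. Misra, C. Zhang, S. Arora, S. Kakade, and A. Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.

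N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 2013.

L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. *COLT*, 2025.

A. van Elst and D. Ghoshdastidar. Tight PAC-Bayesian risk certificates for contrastive learning. *SIAM Journal on Mathematics of Data Science*, 2025.

T. Wasserer, M. Fleissner, and D. Ghoshdastidar. PAC-Bayesian analysis of the surrogate relation between joint embedding and supervised downstream losses. *ALT*, 2026.

R. Zhai, B. Liu, A. Risteski, Z. Kolter, and P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*, 2024.

## Appendix A. Proof of Theorem 3

Fix $\delta\in(0,1-\theta)$. For large $N$ we construct an event of probability at least $1-\delta$ for which (a) holds with bound $(1-\theta-\delta)^{-1}$, (b) with $O(N^{-1/2})$, and (c) with $O(N^{1/2})$. Letting $\delta\to0$ slowly then gives the theorem.

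Two constants $Q,Q'\ge1$ will be chosen later, in this order. The constants $K_0,K_1$ depend only on $\kappa,t,\Delta,\delta$. Constants hidden in $\lesssim$ may also depend on $Q$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $Q'$ as well, and $N$ is large in terms of all these parameters. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm.

**The sequential process.** Let $\bar X=\mathbb E[\Phi J\Phi^\top]=2T/N$. Define $H_0=I$ and

$$H_{i+1}=H_i+t\bar X+\Phi_{i+1}\Gamma\Phi_{i+1}^\top,$$

so that $H_n=H^\circ$.

Consider one step from a matrix $\Sigma\succ0$, with a fresh pair $\Phi=[\phi,\phi^+]$. Put $S=(\Sigma^{-1}+t\bar X)^{-1}\preceq\Sigma$. The resolvent identity gives

$$\Sigma-S=tS\bar X\Sigma=tS\bar XS+t^2S\bar X\Sigma\bar XS.\tag{4}$$

Define

$$\xi=S\phi,\qquad\xi^+=S\phi^+,\qquad G=\Phi^\top S\Phi=\begin{pmatrix}1+a&c\\c&1+b\end{pmatrix},\qquad\mathcal D=(1/t-c)^2-ab .$$

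Since $\Gamma^{-1}=-I-J/t$ and $\det\Gamma=-t^2/(1-t^2)$, we have

$$\det(I+\Gamma G)=\frac{t^2\mathcal D}{1-t^2}.\tag{5}$$

The matrix $\Gamma$ has one negative eigenvalue, so $I+S^{1/2}\Phi\Gamma\Phi^\top S^{1/2}$ has at most one eigenvalue below one. Its determinant is (5). Hence $S^{-1}+\Phi\Gamma\Phi^\top\succ0$ whenever $\mathcal D>0$.

Let $\gamma=(1/t-1)/3$. Call the pair *safe* if $|c|\le1+\gamma$ and $|ab|\le\gamma^2$. Then $\mathcal D\ge3\gamma^2$. For a safe pair set $\alpha=(1/t-c)/\mathcal D$ and $\alpha'=1/\mathcal D$. For an unsafe pair set $\alpha=\alpha'=0$. In both cases,

$$|\alpha|+|\alpha'|\le K_0,\qquad|\alpha-t|\le K_0\min(1,|c|+|ab|).\tag{6}$$

Define $\Omega=\alpha J+\alpha'\operatorname{diag}(b,a)$ and $\Sigma'=S+V$, where

$$V=S\Phi\Omega\Phi^\top S=\alpha\big(\xi\xi^{+\top}+\xi^+\xi^\top\big)+\alpha'\big(b\,\xi\xi^\top+a\,\xi^+\xi^{+\top}\big).$$

For a safe pair, the Woodbury identity gives $\Sigma'=(S^{-1}+\Phi\Gamma\Phi^\top)^{-1}$. Thus $\Sigma'\succ0$ in all cases. By (4),

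$$\Sigma'-\Sigma=S\,\Xi\,S,\qquad\Xi=\Phi\Omega\Phi^\top-t\bar X-t^2\bar X\Sigma\bar X .$$

**Regular states.** For each anchor let $M_{\bar x}=\mathbb E[\phi\phi^\top\mid\bar x]$. This matrix has trace one, satisfies $M_{\bar x}\preceq\kappa I/N$, and averages to $I/N$. We track three convex functions of $\Sigma$:

$$q(\Sigma)=\frac{\operatorname{tr}\Sigma^4}{N},\qquad e(\Sigma)=\mathbb E(\phi^\top\Sigma\phi-1)^2,\qquad\sigma_{\bar x}(\Sigma)=\operatorname{tr}(\Sigma^2M_{\bar x}).$$

Let $s_i=(1-\delta-2t^2i/N)^{-1}$. Then $s_n=(1-\delta-\theta)^{-1}$ and $s_{i+1}/s_i\ge1+2t^2s_i/N$. Call $\Sigma$ *regular at time $i$* if

$$\text{(R1) } q(\Sigma)\le Q,\qquad\text{(R2) } e(\Sigma)\le Q'/N,\qquad\text{(R3) }\mathbb P_{\bar x}\big(\sigma_{\bar x}(\Sigma)>s_i\big)\le N^{-1/2}.$$

Start from $\Sigma_0=I$, and iterate $\Sigma_{i+1}=\Sigma_i'$ using the pair $\Phi_{i+1}$. Stop at the first time $\tau$ at which $\Sigma_\tau$ is not regular. Let $\mathcal G$ be the event that $\tau>n$ and all $n$ pairs are safe. On $\mathcal G$ we have $H^\circ\succ0$ and $\Sigma_n=(H^\circ)^{-1}$.

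For a regular $\Sigma$, we have $\|S\|\le\|\Sigma\|\le\Lambda:=(QN)^{1/4}$. By (4) and $\operatorname{tr}\bar X\le2\kappa/N$, also $\|\Sigma-S\|_1\lesssim N^{-1/2}$. Consequently,

$$\begin{aligned}&q(S)\le q(\Sigma),\qquad \sqrt{e(S)}\le\sqrt{e(\Sigma)}+O(1/N),\qquad\|Sv\|\le(1+2\Lambda/N)\|\Sigma v\|,\\&|\sigma_{\bar x}(S)-\sigma_{\bar x}(\Sigma)|=O(N^{-5/4}),\qquad\sigma_{\bar x}(S),\ \sigma_{\bar x}(\Sigma)\le\kappa\sqrt Q .\end{aligned}\tag{7}$$

**Lemma 9 (One-step estimates)** *Let $\Sigma$ be regular at time $i<n$, and write $e=e(S)=O(1/N)$. With expectations over the fresh pair, and uniformly in $\Sigma$, $i$ and vectors $u,v$:*

1. *$\mathbb P(\text{unsafe})=O(N^{-3/2})$ and $\mathbb E(|c|+|ab|)^2\lesssim1/N$.*
2. *$\|\mathbb E\,\Xi\|\lesssim(\sqrt e+N^{-1/2})/N=O(N^{-3/2})$.*
3. *$\mathbb E\|Vv\|^2\le(2t^2s_i+o(1))\|Sv\|^2/N$.*
4. *$\mathbb E\operatorname{tr}(S^2V^2)+\mathbb E\operatorname{tr}V^4\le K_1\,q(S)$.*
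5. *$\mathbb E(u^\top Vv)^2\lesssim(e+1/N)\|Su\|^2\|Sv\|^2/N$.*

**Proof** We repeatedly use (1), together with

$$\mathbb Ea^2=\mathbb Eb^2=e,\qquad |a|,|b|,\|\xi\|\le\Lambda,\qquad\mathbb E\|\xi\|^4\le\mathbb E\,\phi^\top S^4\phi=q(S).$$

*Part 1.* We have $\mathbb Ec^2\le\kappa\operatorname{tr}S^2/N^2\lesssim1/N$ and $\mathbb E(ab)^2\le\kappa e^2$. Since $c^2\le(1+a)(1+b)$, the event $|c|>1+\gamma$ forces $\max(a,b)>\gamma$. Therefore

$$\mathbb P(\text{unsafe})\le\frac{\kappa e^2}{\gamma^4}+2\,\mathbb E\big[\mathbf 1_{a>\gamma}\,c^2\big]\le\frac{\kappa e^2}{\gamma^4}+\frac{2\kappa e\Lambda^2}{\gamma^2N}=O(N^{-3/2}).$$

*Part 2.* Write

$$\mathbb E\,\Xi=\mathbb E\big[(\alpha-t)\Phi J\Phi^\top\big]+\mathbb E\big[\alpha'(b\,\phi\phi^\top+a\,\phi^+\phi^{+\top})\big]-t^2\bar X\Sigma\bar X .$$

Test against a unit vector $u$. By Cauchy–Schwarz, (6) and Part 1, the first term is at most $2\|\alpha-t\|_{L^2}\sqrt\kappa/N\lesssim N^{-3/2}$. The second is at most $2K_0\kappa\sqrt e/N$. The third is at most $4\Lambda/N^2$.

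*Part 3.* Let $m=Sv$, $g=\phi^\top m$ and $g^+=\phi^{+\top}m$, so that $\mathbb Eg^2=\|m\|^2/N$. Then

$$Vv=t(\xi g^++\xi^+g)+(\alpha-t)(\xi g^++\xi^+g)+\alpha'(b\,\xi g+a\,\xi^+g^+).\tag{8}$$

For the first term, conditioning on the anchor and using (R3) and (7) gives

$$\mathbb E\big[\|\xi\|^2(g^+)^2\big]=\mathbb E\big[\sigma_{\bar x}(S)\,m^\top M_{\bar x}m\big]\le\big(s_i+o(1)+\kappa^2\sqrt Q\,N^{-1/2}\big)\frac{\|m\|^2}N .$$

Its cross term satisfies

$$\mathbb E\big|\xi^\top\xi^+\,gg^+\big|\le\Big(\frac{\kappa\operatorname{tr}S^4}{N^2}\Big)^{1/2}\Big(\frac{\kappa\|m\|^4}{N^2}\Big)^{1/2}=o\Big(\frac{\|m\|^2}N\Big).$$

For the second term, pass to independent views by (1) and fix $\phi^+$. By (6) and Cauchy–Schwarz in $\phi$,

$$\mathbb E_\phi\big[(\alpha-t)^2\|\xi\|^2\big]\lesssim\big(\|\xi^+\|N^{-1/2}+|b|\sqrt e\big)\sqrt Q=O(N^{-1/4}).$$

Hence $\mathbb E[(\alpha-t)^2\|\xi\|^2(g^+)^2]=o(\|m\|^2/N)$. For the third term,

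$$\mathbb E[b^2\|\xi\|^2g^2]\le\kappa e\Lambda^2\|m\|^2/N=o(\|m\|^2/N).$$

The remaining pieces follow by exchanging the views. Minkowski's inequality applied to (8) proves Part 3.

*Part 4.* Summing Part 3 over the columns $v$ of $S$ gives $\mathbb E\operatorname{tr}(S^2V^2)\le(2t^2s_i+o(1))\,q(S)$. Since $V$ has rank at most two, $\mathbb E\operatorname{tr}V^4$ is bounded by a constant depending on $K_0$ times

$$\mathbb E\big[\|\xi\|^4\|\xi^+\|^4\big]+\mathbb E\big[\mathbf 1_{\rm safe}\,b^4\|\xi\|^8\big].$$

Hölder's inequality for the spectral measure of $S$ at $\phi$ gives

$$\|\xi\|^4\le(1+a)\,\phi^\top S^3\phi,\qquad\|\xi\|^8\le(1+a)^3\,\phi^\top S^5\phi .$$

Also $\mathbb E\|\xi\|^2=\mathbb E\,\sigma_{\bar x}(S)\le s_i+o(1)$. Thus

$$\mathbb E\|\xi\|^4\le\big(\mathbb E\|\xi\|^2\big)^{1/2}q(S)^{1/2}+\sqrt e\,\Lambda\,q(S)^{1/2}\le\big((s_i+o(1))\,q(S)\big)^{1/2}.$$

By (1), the first expectation is at most $\kappa(s_i+o(1))\,q(S)$.

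For a safe pair, $b^4(1+a)^3\le|b|(|b|+\gamma^2)^3\le4b^4+4\gamma^6|b|$. The second expectation is therefore at most

$$4\kappa\big(\Lambda^2e+\gamma^6\sqrt e\big)\Lambda\,q(S)=O(N^{-1/4})\,q(S).$$

As $s_i\le s_n$, the resulting constant $K_1$ does not depend on $Q$ or $Q'$.

*Part 5.* Put $g_u=\phi^\top Su$ and $g_u^+=\phi^{+\top}Su$, and similarly for $v$. Then

$$u^\top Vv=\alpha(g_ug_v^++g_u^+g_v)+\alpha'(b\,g_ug_v+a\,g_u^+g_v^+).$$

By (1), $\mathbb E(g_ug_v^+)^2\le\kappa\|Su\|^2\|Sv\|^2/N^2$. Since $g_u^2\le\|Su\|^2$, also $\mathbb E(b\,g_ug_v)^2\le\kappa e\|Su\|^2\|Sv\|^2/N$. ■

**A general step inequality.** Let $F$ be convex and differentiable, and let

$$R_F=F(S+V)-F(S)-\langle\nabla F(S),V\rangle .$$

Convexity gives $F(S)\le F(\Sigma)+\langle\nabla F(S),S-\Sigma\rangle$. Using $\Sigma'-\Sigma=S\,\Xi\,S$, we obtain for a regular $\Sigma$

$$\mathbb E\,F(\Sigma')\le F(\Sigma)+\|S\,\nabla F(S)\,S\|_1\,\|\mathbb E\,\Xi\|+\mathbb E\,R_F.\tag{9}$$

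**Proof of (a).** Take $F(\Sigma)=\|\Sigma v\|^2$. Then $\|S\nabla F(S)S\|_1\le2\Lambda\|Sv\|^2$ and $R_F=\|Vv\|^2$. Parts 2 and 3 of Lemma 9, with (7), give

$$\frac{\mathbb E\|\Sigma'v\|^2}{s_{i+1}}\le\big(1+o(1/N)\big)\frac{\|\Sigma v\|^2}{s_i}.\tag{10}$$

Since $1/s_0=1-\delta$, iteration shows for every unit vector $v$ and every $i\le n$ that

$$\mathbb E\|\Sigma_{i\wedge\tau}v\|^2\le s_n.\tag{11}$$

This is the required form of (a).

**Condition (R3) rarely fails.** Fix an anchor $\bar x$, and let $Y_i=\sigma_{\bar x}(\Sigma_{i\wedge\tau})/s_{i\wedge\tau}$. Then $Y_0=1-\delta$. Apply (10) to the eigenvectors of $M_{\bar x}$ and use $Y_i\le\kappa\sqrt Q$ before $\tau$. This shows that the conditional drift of $Y_i$ is at most $o(1/N)$ per step. Moreover,

$$|\sigma_{\bar x}(\Sigma')-\sigma_{\bar x}(S)|\le\frac\kappa N\big(2\|SV\|_1+\|V\|_F^2\big).$$

As $V$ has rank at most two, Part 4 bounds the conditional variance by $O(N^{-2})$. Kolmogorov's maximal inequality gives $\mathbb P(\max_{i\le n}Y_i>1)=O(1/N)$, uniformly in $\bar x$. By Fubini's theorem and Markov's inequality, with probability $1-O(N^{-1/2})$ the anchors for which this happens have measure at most $N^{-1/2}$. In that case (R3) holds at time $n\wedge\tau$.

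**Condition (R1) rarely fails.** Take $F(\Sigma)=\operatorname{tr}\Sigma^4$. Then $\|S\nabla F(S)S\|_1=4\operatorname{tr}S^5\le4\Lambda Nq(S)$, and

$$R_F=4\operatorname{tr}(S^2V^2)+2\operatorname{tr}(SV)^2+4\operatorname{tr}(SV^3)+\operatorname{tr}V^4\le8\operatorname{tr}(S^2V^2)+3\operatorname{tr}V^4 .$$

By (9) and Parts 2 and 4, $\mathbb E\,q(\Sigma')\le(1+9K_1/N)\,q(\Sigma)$. Thus $\mathbb E\,q(\Sigma_{n\wedge\tau})\le\exp(5K_1\Delta)$. Choose $Q=4\exp(5K_1\Delta)/\delta$. Then (R1) fails at time $n\wedge\tau$ with probability at most $\delta/4$.

**Condition (R2) rarely fails.** Take $F=e$. Then

$$\|S\nabla F(S)S\|_1\le2\,\mathbb E\big[|a|\,\|\xi\|^2\big]\le2\sqrt{e(S)\,Q}.$$

The remainder is $R_F=\mathbb E_z(z^\top Vz)^2$, where $z$ is an independent copy of $\phi$. Apply Part 5 with $u=v=z$, and use $\mathbb E\|Sz\|^4\le Q$. Together with Part 2 and (7), this gives

$$\mathbb E\,e(\Sigma')\le e(\Sigma)+\frac{K_2}N\Big(e(\Sigma)+\frac1N\Big),$$

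where $K_2$ depends on $Q$ but not on $Q'$. Hence $\mathbb E\,e(\Sigma_{n\wedge\tau})\le\exp(K_2\Delta)/N$. Choose $Q'=4\exp(K_2\Delta)/\delta$. Then (R2) fails at time $n\wedge\tau$ with probability at most $\delta/4$.

By Part 1, the probability of meeting an unsafe pair before stopping is $O(N^{-1/2})$. Combining the four failure probabilities gives $\mathbb P(\mathcal G)\ge1-\delta$ for large $N$.

**Proof of (b).** Let $u,v$ be unit vectors. By Parts 2 and 5, an increment of $u^\top\Sigma_{i\wedge\tau}v$ has conditional mean $O(\Lambda N^{-3/2})\|\Sigma_iv\|$ and conditional variance $O(\Lambda^2N^{-2})\|\Sigma_iv\|^2$. By (11), the total drift and the martingale part both have $L^2$ norm $O(N^{-1/4})$.

**Proof of (c).** Adding $t\bar X$ does not decrease the determinant. By (5), each step on $\mathcal G$ therefore increases $\log\det H_i$ by at least $\log(t^2\mathcal D)-\log(1-t^2)$. For a safe pair, $|\log(t^2\mathcal D)|\lesssim|c|+|ab|$. By Part 1, the sum of these errors over the safe steps before $n\wedge\tau$ has expectation $O(\sqrt N)$. ■

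## Appendix B. Proof of Theorem 4

Expanding in the eigenbasis of $T$ and using Theorem 3(b) gives

$$\mathbb E\big[\|T^{1/2}(\Sigma-I)T^{1/2}\|_F^2;\mathcal G\big]=\sum_{j,l}r_jr_l\,\mathbb E\big[(u_j^\top(\Sigma-I)u_l)^2;\mathcal G\big]\le\kappa^2\,o(1).\tag{12}$$

The same expansion shows, for every deterministic unit vector $v$, that

$$\mathbb E\big[\|T^{1/2}(\Sigma-I)v\|^2;\mathcal G\big]=o(1).\tag{13}$$

By (12), with probability $1-o(1)$ we have $\|T^{1/2}\Sigma T^{1/2}-T\|\le\varepsilon$. We work on this event.

For (i), the matrices $\Sigma^{1/2}T\Sigma^{1/2}$ and $T^{1/2}\Sigma T^{1/2}$ have the same spectrum, which is bounded by $1+\varepsilon$. Hence $H^\circ\succeq(1-\varepsilon)T$, that is,

$$H\succeq-(t\Delta-1+\varepsilon)\,T.\tag{14}$$

Take the trace against $W^\top W$, use (3) and $\mathrm{al}(f_W)=\operatorname{tr}(WTW^\top)$, and divide by $t\Delta$.

For (ii), $H$ is congruent to $I-t\Delta\,\Sigma^{1/2}T\Sigma^{1/2}$. Its negative eigenvalues are therefore as many as the eigenvalues of $T^{1/2}\Sigma T^{1/2}$ above $1/(t\Delta)$. Weyl's inequality gives the two counts. Finally, apply this with $\varepsilon\le1/(t\Delta)-1/\Delta$, and note that $\#\{j:r_j>1/\Delta\}\le\kappa\Delta$. ■

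## Appendix C. Proofs of Theorem 5 and Corollaries 6 and 7

**Proof of Theorem 5.** Let $m=\Sigma v$ and $\mu=t\Delta r-1>0$. On $\mathcal G$,

$$Hm=v-t\Delta T\Sigma v=-\mu v+z,\qquad z=-t\Delta(T-r)v-t\Delta T(\Sigma-I)v .$$

By Theorem 3(b), (13), Theorem 4(ii) and Proposition 2, there is an event $\mathcal G'\subseteq\mathcal G$ of probability $1-o(1)$ with three properties:

- $v^\top m\ge1-o(1)$;
- $\|z\|\le t\Delta\eta+o(1)$;
- $\hat P$ is the negative spectral projector of $H$.

On this event $(I-\hat P)H\succeq0$, so

$$0\le m^\top(I-\hat P)Hm\le-\mu\,v^\top(I-\hat P)m+\|z\|\,\|m\| .$$

It follows that $\|\hat Pv\|\,\|m\|\ge v^\top\hat Pm\ge v^\top m-\|z\|\,\|m\|/\mu$. Thus

$$\|\hat Pv\|\ge\frac{1-o(1)}{\|m\|}-\frac{t\Delta\eta}{\mu}-o(1).$$

Jensen's inequality and Theorem 3(a) give $\mathbb E[1/\|m\|;\mathcal G']\ge\sqrt{1-\theta}-o(1)$. The first claim now follows from $\mathbb E\|\hat Pv\|^2\ge(\mathbb E\|\hat Pv\|)^2$.

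For the second claim, note that $\Delta r^2>1$ implies $1/(\Delta r)<1$. As $t\downarrow1/(\Delta r)$, we have $\theta\to1/(\Delta r^2)=N/(2nr^2)<1$. ■

**Proof of Corollary 6.** In (i), $\mathbf y(x)=B^\top\psi(x)$ and $\mathbf y(x^+)=\mathbf y(x)$, so $TB=\mathbb E[\psi(x)\mathbf y(x^+)^\top]=B$. Apply Theorem 5 with $r=1$ and $\eta=0$ to the normalized columns of $B$.

In (ii), $\mathrm{EV}(\hat f)=\operatorname{tr}(\hat PT)/C=\frac1C\sum_jr_j\|\hat Pu_j\|^2$. Apply Theorem 5 to each $u_j$ with $r_j\ge r_0$.

In (iii), $\mathrm{EV}(\psi)-\mathrm{EV}(\hat f)=\|(I-\hat P)B\|_F^2$, and

$$\|(I-\hat P)B\|_F\le\|(I-\Pi)B\|_F+\|(I-\hat P)\Pi\|_F\,\|B\|_{\rm op}.$$

Theorem 5 gives $\mathbb E\|(I-\hat P)\Pi\|_F^2\le k\theta+o(1)$, and Minkowski's inequality concludes. ■

**Proof of Corollary 7.** With probability $1-o(1)$, $\operatorname{tr}(\hat PH)=-\operatorname{tr}H_-$. Taking the trace of (14) against $\hat P$ and using $\mathrm{EV}(\hat f)=\operatorname{tr}(\hat PT)/C$ proves the first claim.

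For the second, let $U$ collect the at most $C$ eigenvectors $u_j$ with $\mu_j=t\Delta r_j-1>0$, and put $M=\Sigma U$. By Theorem 3(b) and (13), on an event $\mathcal G'\subseteq\mathcal G$ of probability $1-o(1)$,

$$U^\top M=I+o(1),\qquad M^\top HM=U^\top\Sigma U-t\Delta\,U^\top\Sigma T\Sigma U=-\operatorname{diag}(\mu_j)+o(1).$$

The first relation implies $M^\top M\succeq(1-o(1))I$. Testing $H$ against the projector $M(M^\top M)^{-1}M^\top$ gives

$$\operatorname{tr}H_-\ge\sum_j\mu_j\big[(M^\top M)^{-1}\big]_{jj}-o(1)\ge\sum_j\frac{\mu_j}{\|\Sigma u_j\|^2}-o(1).$$

By Jensen's inequality and Theorem 3(a), $\mathbb E[\|\Sigma u_j\|^{-2};\mathcal G']\ge1-\theta-o(1)$. Outside $\mathcal G'$ we use $\operatorname{tr}H_-\ge0$. ■

## Appendix D. Proof of Theorem 8

We may assume $r<1$. For $r=1$, apply the result with accuracy $\varepsilon/2$ to a value $r'\in(1-\varepsilon/2,1)$. We write $o_P(1)$ for terms that vanish in probability.

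**The augmentations.** Given $u$, let $g=u^\top\phi(x)$. Use the randomized quantile transform to couple the view $x$ with a standard normal $Z$. Then $w_u=\|g-Z\|_{L^2}$ is the 2-Wasserstein distance between the law of $g$ and $\mathcal N(0,1)$.

We have $w_u=o_P(1)$, by the argument of Diaconis and Freedman (1984). Indeed, for real $s$, the characteristic function $\mathbb E_x\exp(\mathrm isg)$ has mean $\exp(-s^2/2)$ over $u$. Its squared modulus has mean $\mathbb E\exp(-s^2(1-\phi^\top\phi'))$, which tends to $\exp(-s^2)$ because $\mathbb E(\phi^\top\phi')^2=1/N$. The second moment $\mathbb E_xg^2=\|u\|^2/N$ tends to one as well.

Partition $\mathbb R$ into $\kappa$ intervals of equal Gaussian mass, and let $\nu_j$ be the law of $x$ given that $Z$ lies in interval $j$. The $\nu_j$ average to the view distribution, so each is at most $\kappa$ times that distribution.

The anchor is $\zeta\sim\mathcal N(0,1)$. To generate a view, draw $Z=\sqrt r\,\zeta+\sqrt{1-r}\,\zeta'$ with a fresh standard normal $\zeta'$, and sample from the $\nu_j$ whose interval contains $Z$. This scheme has the prescribed view distribution and satisfies Assumption 1(ii). The variables $Z,Z^+$ behind a positive pair are Gaussian with correlation $r$.

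**Proof of (i).** Let $\bar\psi=\mathbb E\psi$, which has norm at most one, and let $T_0=T-\bar\psi\bar\psi^\top\succeq0$. The maximal correlation of $Z$ and $Z^+$ is $r$, so $\|T_0\|\le r$.

Let $\omega\le1$ be the $L^2$ distance between $Z$ and its conditional expectation given its interval. It tends to zero as $\kappa\to\infty$. The conditional expectation of $g$ given the interval is within $w_u+\omega$ of $Z$ in $L^2$. Therefore

$$\frac{u^\top Tu}N=\mathbb E[gg^+\mid u]\ge r-3\omega-o_P(1).\tag{15}$$

Since $v^\top\bar\psi=o_P(1)$ and $0\preceq rI-T_0\preceq I$, this gives $\|Tv-rv\|^2\le3\omega+o_P(1)$. Claim (i) follows for large $\kappa$.

**An information inequality.** Let $\mathsf D$ denote the sample together with the procedure's internal randomness, and put $\ell=-\frac nN\log(1-r^2)$. The view distribution does not depend on $u$, so we may compare with the law of $2n$ independent views. By data processing,

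$$I(u;\mathsf D)\le n\,I(x;x^+\mid u)\le n\,I(Z;Z^+)=N\ell/2 .$$

For any matrix $A\succ0$ computed from $\mathsf D$, the variational bound of Barber and Agakov (2003) states that

$$I(u;\mathsf D)\ge\mathbb E\log\frac{d\mathcal N(0,A^{-1})}{d\mathcal N(0,I)}(u).$$

Combining the two bounds gives

$$\mathbb E\,\Theta\le\ell,\qquad\text{where }\ \Theta=\frac1N\big(\log\det A-u^\top(A-I)u\big).\tag{16}$$

**Choice of $A$.** Let $\tilde f$ be an orthonormal basis, under the view distribution, for the span of the coordinates of $f$. Define $R=\mathbb E_x[\psi\tilde f^\top]\,\mathbb E_x[\tilde f\psi^\top]$. Then $0\preceq R\preceq I$, $\operatorname{tr}R\le d$, and $\mathrm{EV}(f)=v^\top Rv$.

Set $t=r$, so that $\theta=\Delta r^2<1$. The matrix

$$H'=H+r\Delta\,\bar\psi\bar\psi^\top=H^\circ-r\Delta T_0$$

is computable from the sample. Fix $\rho\in(0,1)$. Let $A=H'+\rho(I-R/2)$ if $H'\succeq0$, and let $A=I$ otherwise.

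**The quadratic term.** Write $g_i=u^\top\phi(x_i)$ and $g_i^+=u^\top\phi(x_i^+)$. Then

$$\frac{u^\top(H-I)u}N=\frac1N\sum_i\frac{r^2\big(g_i^2+(g_i^+)^2\big)-2r\,g_ig_i^+}{1-r^2}.$$

The summands are i.i.d. given $u$. Each $g_i$ and $g_i^+$ is marginally standard normal, so the conditional variance of this expression has mean $O(1/N)$. Also, $u^\top\bar\psi$ is Gaussian with variance at most one. Hence $u^\top(H'-I)u/N$ is bounded in $L^2$, and by (15),

$$\frac{u^\top(H'-I)u}N\le\frac{3\Delta\omega}{1-r^2}+o_P(1).\tag{17}$$

**The determinant.** Apply Theorem 3 conditionally on $u$. The expansion (12), with $T_0$ in place of $T$, gives $\|T_0^{1/2}\Sigma T_0^{1/2}\|\le r+o_P(1)$. Since $\Delta r^2<1$, it follows that $H'\succ0$ with probability $1-o(1)$.

Let $\mathcal G'\subseteq\mathcal G$ be an event of probability $1-o(1)$ on which $H'\succ0$ and (17) holds with a deterministic error. On $\mathcal G'$ we have $A\succeq\rho I/2$ and

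$$H^\circ+\rho I=A+r\Delta T_0+\rho R/2 .$$

Concavity of $\log\det$, followed by $\log(1+z)\ge z-z^2/2$ for $z\ge0$, gives

$$\begin{aligned}\log\det A&\ge\log\det(H^\circ+\rho I)-\frac{2\Delta\kappa}\rho-d\\&\ge\log\det H^\circ+\rho\operatorname{tr}\Sigma-\frac{\rho^2}2\operatorname{tr}\Sigma^2-o(N).\end{aligned}$$

Parts (c), (b) and (a) of Theorem 3 control the three terms in turn:

$$\frac1N\,\mathbb E[\log\det A;\mathcal G']\ge\ell+\rho-\frac{\rho^2}{2(1-\theta)}-o(1).\tag{18}$$

**Proof of (ii).** In all cases,

$$\Theta\ge\log(\rho/2)-\frac{|u^\top(H'-I)u|}N-\frac{\rho\|u\|^2}N ,$$

and the right-hand side is bounded in $L^2$. The complement of $\mathcal G'$ therefore contributes at least $-o(1)$ to $\mathbb E\,\Theta$. Combining (16), (17) and (18) with $\|u\|^2/N\to1$ yields

$$\ell\ \ge\ \ell-\frac{\rho^2}{2(1-\theta)}-\frac{3\Delta\omega}{1-r^2}+\frac\rho2\,\mathbb E\,\mathrm{EV}(f)-o(1).$$

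Rearranging gives

$$\mathbb E\,\mathrm{EV}(f)\le\frac{\rho}{1-\theta}+\frac{6\Delta\omega}{\rho(1-r^2)}+o(1).$$

Choose $\rho$ so that the first term is at most $\varepsilon/2$. Then choose $\kappa$ so that the second is at most $\varepsilon/2$ and (i) holds. Both choices depend only on $r$, $\Delta$ and $\varepsilon$. ■
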